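# Resilient Synchronization of Heterogeneous Pulse-Coupled Oscillators with a Frequency Spread of Order 1/N

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ pulse-coupled oscillators with different frequencies, where each normal oscillator has at most $f$ misbehaving in-neighbors. Pulses are anonymous, arrive without delay, and are timed exactly. Yan and Ishii showed that on $(2f+1)$-robust graphs the normal oscillators either detect an attack or synchronize safely, provided that the initial frequency spread $\delta$ is exponentially small in the network size. We reach the same conclusion, with exponential convergence, when $\Delta(0)+134D\delta<1/2$. Here $\Delta(0)$ is the initial phase spread and $D<N$ is a propagation depth of the graph. Our protocol uses one content-free pulse per cycle, needs no knowledge of $N$ or $D$, and requires only that the normal nodes form an $(f+1)$-robust graph. The order $1/N$ is optimal, already for $f=1$, among deterministic anonymous pulse protocols that keep their rounds aligned and fire at intervals of bounded ratio. If bounds on $D$ and $\delta$ are known, a second protocol detects an attack or synchronizes from arbitrary initial phases and frequencies. It skips pulses and gives up phase safety during a transient.

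## I. Introduction

Pulse-coupled oscillators (PCOs) synchronize through signals that carry no data and no sender identity. This makes them cheap to implement, but also easy to attack, since a false pulse looks like a true one.

Resilient protocols for identical oscillators were given by Wang and Wang for complete and dense graphs [2], [3], and by Iori and Ishii for robust graphs [4]. Yu et al. [5] obtain bounded precision on complete graphs from anonymous pulses and randomization. In distributed computing, Welch and Lynch [6] synchronize clocks by approximate agreement on pulse times, and Khanchandani and Lenzen [7] add frequency correction. These last two works allow delays, but assume a complete graph and identifiable senders.

The closest work is that of Yan and Ishii [1], who treat different frequencies on $(2f+1)$-robust digraphs. Their main theorem states that the normal oscillators either detect an attack or achieve resilient synchronization if
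$$\Delta(0)+\frac{4NR}{\alpha^{2NR}}\,\delta<\frac12. \tag{1}$$
Here $R$ is the number of normal nodes and $\alpha\le 1/2$ is a lower bound on the averaging weights. Their protocol sends absolute frequencies in packets. A variant uses two pulses per cycle, which the receiver must attribute to the same neighbor. We know of no later improvement of (1). For $N=R=10$, it requires $\delta<10^{-62}$.

Three obstacles stand in the way of a better condition.

1) Phase errors accumulate while the frequencies disagree, and the usual contraction bounds for mean-subsequence reduced (MSR) averaging [8]–[10] are exponentially weak on digraphs.

2) A receiver is not told which pulses share a sender, so it cannot directly measure a neighbor's period.

3) Frequencies must stay within their initial range, so estimation errors must never push them outward.

Our basic tool is a trimmed form of the amortized midpoint algorithm of Charron-Bost, Függer and Nowak [11], which was designed for fault-free networks of known size. We combine it with the trimming of [8], the propagation argument of [10], agreement on pulse times as in [6], and the pulse-counting alarm of [1]. The contributions are as follows, all for delay-free and exactly timed pulses.

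1) Theorem 1 replaces the coefficient in (1) by $134D$, where $D\le R-1$. It uses one anonymous pulse per cycle, no packets, no global knowledge, and a weaker graph condition.

2) Theorem 2 removes the smallness condition when bounds on $D$ and $\delta$ are known. Frequencies are safe throughout, while phases are safe only after a transient in which pulses are skipped.

3) Theorem 3 shows that the order $1/N$ cannot be improved by deterministic anonymous pulse protocols with aligned rounds and firing intervals of bounded ratio, even if they relay pulses instantaneously.

Section II collects the graph notions and Section III states the problem. Sections IV and V present the two protocols. Section VI gives the worst-case example, and Section VII concludes.

## II. Preliminaries: Robustness and Propagation Depth

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $N$ nodes and no self-loops. Node $i$ has in-neighbor set $\mathcal N_i^+$ and in-degree $d_i$.

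**Definition 1** ([9]). A digraph is *$r$-robust* if, of any two disjoint nonempty node sets, at least one contains a node with $r$ or more in-neighbors outside that set.

Fix an integer $f\ge0$ and a set $\mathcal R\subseteq\mathcal V$ of size $R\ge2$. For $A\subseteq\mathcal R$, let
$$\Gamma(A)=A\cup\{i\in\mathcal R:\ |\mathcal N_i^+\cap A|\ge f+1\}.$$

**Definition 2.** The *propagation depth* $D$ is the least positive integer such that every $A\subseteq\mathcal R$ satisfies $\Gamma^D(A)=\mathcal R$ or $\Gamma^D(\mathcal R\setminus A)=\mathcal R$.

The next fact is essentially from [10].

**Lemma 1.** If the subgraph induced by $\mathcal R$ is $(f+1)$-robust, then $D\le R-1$.

*Proof.* The iterates of $\Gamma$ are constant after $R-1$ steps. Suppose that $\mathcal R\setminus\Gamma^{R-1}(A)$ and $\mathcal R\setminus\Gamma^{R-1}(\mathcal R\setminus A)$ are both nonempty. These sets are disjoint, and each of their nodes has at most $f$ in-neighbors in $\mathcal R$ outside its own set. This contradicts robustness. ∎

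## III. Problem Formulation

We use the model of [1]. Oscillator $i$ has a phase $\phi_i(t)\in[0,1)$ that grows at frequency $\omega_i(t)$. When the phase reaches 1, the oscillator fires and the phase returns to 0. Pulses reach out-neighbors at once, and simultaneous pulses are counted with multiplicity.

An oscillator knows $d_i$ and $f$. It can time arrivals on its own clock, shift its phase, and multiply its frequency by a chosen factor. It does not know its absolute frequency or the sender of any pulse.

Let $\mathcal R$ be the set of normal nodes. The *spread* of a quantity is its maximum minus its minimum over $\mathcal R$. We scale time so that the initial normal frequencies span $\Omega=[1,1+\delta]$. The initial periods $T_i=1/\omega_i$ then span
$$[1/(1+\delta),1]\subseteq[1-\delta,1].$$

### A. Attack model

A node outside $\mathcal R$ is *misbehaving*. It may send pulses at arbitrary times, finitely many in any bounded interval, and it may send different pulses to different out-neighbors. We call these pulses *false*.

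**Assumption 1.** Each normal node $i$ has $f_i\le f$ misbehaving in-neighbors.

**Assumption 2.** The subgraph induced by $\mathcal R$ is $(f+1)$-robust.

Under Assumption 1, the $(2f+1)$-robustness of $\mathcal G$ required in [1] implies Assumption 2, since any $2f+1$ in-neighbors of a normal node include $f+1$ normal ones.

Each normal node divides its time into *rounds*. An attack is *stealthy* if no normal node receives two pulses from the same misbehaving node in one round.

### B. Resilient synchronization

Let $\theta_i(t)$ be $\phi_i(t)$ plus the number of pulses that $i$ has emitted, and let $\Delta(t)$ be the spread of the $\theta_i(t)$. This bounds the length of the containing arc used in [1]. The two agree at $t=0$ for the initial states considered there.

**Definition 3.** The normal oscillators achieve *resilient synchronization* if the following hold.

1) *Safety:* $\omega_i(t)\in\Omega$ and $\Delta(t)<1/2$ for all $i\in\mathcal R$ and $t\ge0$.

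2) *Synchronization:* $\Delta(t)$ and the frequency spread tend to zero.

## IV. Resilient Synchronization with One Pulse per Cycle

### A. Design of the algorithm

Round $k$ of node $i$ is an interval $(u_i(k-1),u_i(k)]$. In it the node has period $T_i(k)$, fires at time $t_i(k)$, and has phase $(t-t_i(k))/T_i(k)$ modulo 1. At time $u_i(k)$ it chooses $t_i(k+1)$ and $T_i(k+1)$, which amounts to one phase jump and one frequency change. A round with *spacing* $p$ ends at
$$u_i(k)=t_i(k)+pT_i(k)/2.$$
Algorithm 1 uses only $p=1$, so its updates occur at phase $1/2$. Larger spacings are needed in Section V.

**Sweeps.** In a *sweep of length $L$*, node $i$ copies an input $x_i$ into two registers $x_i^-$ and $x_i^+$, and then takes $2L$ steps. In each step it announces one register and obtains a sorted list $y_1\le y_2\le\cdots$. The rule is
$$\begin{aligned}
&\text{steps }1,\dots,L: &&\text{announce }x_i^-, &&x_i^-\leftarrow\min\{x_i^-,\,y_{f+1}\};\\
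&\text{steps }L+1,\dots,2L: &&\text{announce }x_i^+, &&x_i^+\leftarrow\max\{x_i^+,\,y_{d_i-f}\}.
\end{aligned}\tag{2}$$
If the required entry does not exist, the register is unchanged. The output is $(x_i^-+x_i^+)/2$. We realize sweeps by pulses in two ways.

**Phase sweeps.** Each step takes one round of spacing $p$, and the period $T_i$ is held fixed. The input is the node's next firing time. A value is announced by firing at that time, and the list consists of the arrival times in the round. After each step the node adds $pT_i$ to both registers. The output is its next firing time.

**Period sweeps.** In a period sweep of length $m\ge2$, each step takes $m^2$ rounds of spacing 1. The input is the current period and the output is the new period. A node announces $v$ by using $T_i(k)=v$ and $t_i(k+1)=t_i(k)+v$ in all rounds of the step.

Let $\Lambda_1,\dots,\Lambda_{m^2}$ be the multisets of arrival times in these rounds, and put
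$$\mu(x,v)=\min_{1\le r\le m^2}\ (\text{multiplicity of }x+rv\text{ in }\Lambda_r).$$
The list contains each $v$ with multiplicity $\sum_x\mu(x,v)$. It is finite because an arithmetic progression is determined by its first two terms. If it has more than $d_i$ entries, the node skips the update (2).

**Blocks.** A *block* $(L,p,\sigma)$ consists of 32 phase sweeps of length $L$ and spacing $p$, followed by a change of period. Let $k$ be its first round and let $M=64Lp$. The node replaces $T_i$ by the nearest point of the interval
$$\Big[\hat T_i-\frac{\sigma T_i}{M},\ \hat T_i+\frac{\sigma T_i}{M}\Big],\qquad \hat T_i=\frac{t_i(k+64L)-t_i(k)}{M}.\tag{3}$$
Thus a node estimates a common period from its own firing times. It stops short of the estimate by a margin that covers the estimation error.

> **Algorithm 1.** Set $u_i(0)=0$, and let $t_i(1)$ be the first time the phase reaches 1. In epoch $h=0,1,2,\dots$, with $L_h=2^h$, do the following.
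>
> 1. Run the block $(L_h,1,1/2)$.
> 2. For $m=2,3,\dots$, repeat $\lfloor L_h/(3m^5)\rfloor$ times: run a period sweep of length $m$, then a phase sweep of length $m$ and spacing 1.
>
> At the end of any round in which more than $d_i$ pulses arrived, raise an alarm.

Step 1 takes $64L_h$ rounds. Since $2m^3+2m\le3m^3$, Step 2 takes at most $L_h\sum_{m\ge2}m^{-2}<L_h$ rounds. All rules are invariant under a change of the origin or unit of time, so each node can run them on its own clock.

### B. Performance analysis

We first separate the arithmetic of the protocol from its timing. Fix an execution and the arrival times of its false pulses. The *nominal recursion* applies the same rules without alarms, but takes the arrivals of round $k$ at node $i$ to be:

- the times $t_j(k)$ of its normal in-neighbors;
- the first $f_i$ false pulses in $(u_i(k-1),u_i(k)]$, or all of them if there are fewer.

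**Lemma 2.** Suppose that the nominal recursion satisfies
$$u_i(k-1)<t_j(k)<u_i(k)\qquad\text{for all }i,j\in\mathcal R,\ k\ge1.\tag{4}$$
Then the execution follows the nominal recursion up to the first alarm, and no alarm occurs under a stealthy attack.

*Proof.* Consider the times $u_i(k)$ in increasing order. If all earlier updates were nominal, then by (4) round $k$ of node $i$ contains the $k$th pulse of each of its $d_i-f_i$ normal in-neighbors and no other normal pulse. If it contains at most $f_i$ false pulses, the update is nominal and there is no alarm. Otherwise there is an alarm, and some misbehaving in-neighbor sent two pulses in the round. ∎

From now on we analyze the nominal recursion.

Call a list *admissible* if it has at most $d_i$ entries and contains, with multiplicity, the announcements of all normal in-neighbors. A sweep has *error $\eta$* if each register may be perturbed by at most $\eta$ after each step.

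**Lemma 3.** Consider a sweep of length $L$ with error $\eta$ and inputs in $[a,b]$, in which every list used is admissible.

1) After $s$ steps all registers lie in $[a-s\eta,b+s\eta]$, even if some updates are skipped.

2) If $L\ge D$ and no update is skipped, the outputs have spread at most $(b-a)/2+4L\eta$.

*Proof.* An admissible list has at most $f$ entries besides the normal announcements, so $y_{f+1}$ is at least the smallest normal announcement. It has at least $d_i-f$ normal entries, so $y_{d_i-f}$ is at most the largest normal announcement. Part 1 follows by induction.

For part 2, let $z$ be the smallest input for which $A^-=\{i:x_i\le z\}$ satisfies $\Gamma^D(A^-)=\mathcal R$. The set $\{i:x_i<z\}$ does not have this property, so its complement $A^+=\{i:x_i\ge z\}$ does.

If $f+1$ normal in-neighbors announce at most $c$, then $y_{f+1}\le c$. If $f+1$ of them announce at least $c$, then at most $d_i-f-1$ entries are below $c$, so $y_{d_i-f}\ge c$. Induction on $s\le L$ gives
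$$x_i^-\le z+s\eta\quad\text{on }\Gamma^s(A^-)\text{ after }s\text{ steps},$$
$$x_i^+\ge z-(L+s)\eta\quad\text{on }\Gamma^s(A^+)\text{ after }L+s\text{ steps}.$$
At the end, every normal node has $x_i^-\le z+2L\eta$ and $x_i^+\ge z-2L\eta$. Together with part 1, this places all outputs in
$$\Big[\frac{a+z}2-2L\eta,\ \frac{z+b}2+2L\eta\Big].\qquad∎$$

The next lemma recovers periods from anonymous pulses. Its counting argument is related to Rényi's reconstruction of a finite point set from its projections [12].

**Lemma 4.** A period sweep keeps all normal periods within the range of its inputs. A period sweep of length $N$ reduces their spread by a factor of at least 2.

*Proof.* During a step, the pulses of a normal in-neighbor form a progression whose difference is its announcement. Every list that is used is therefore admissible, and the first claim follows from Lemma 3 with $\eta=0$.

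Let $m=N$, and suppose that a list has more than $d_i$ entries. Choose $d_i+1$ progressions, taking each pair $(x,v)$ at most $\mu(x,v)$ times. Two distinct progressions agree at no more than one index. Since $\binom{d_i+1}{2}<N^2$, there is an index $r$ at which no two distinct chosen progressions agree. Then $|\Lambda_r|\ge d_i+1$, which is impossible in the nominal recursion. Hence no update is skipped, and Lemma 3 applies because $N\ge D$. ∎

The *skew* of round $k$ is the spread of the times $t_i(k)$. The *final skew* of a sweep or block is the skew of the round that follows it.

Suppose that the normal periods lie in an interval $I$ with midpoint $\bar T$ and length $\varepsilon$. The *width* of a round $k$ with spacing $p$ is the length of the smallest interval containing all the numbers
$$t_i(k)\quad\text{and}\quad t_i(k+1)-p\bar T,\qquad i\in\mathcal R.$$
It bounds the skews of rounds $k$ and $k+1$.

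**Lemma 5.** Let the normal periods lie in $I$, and let the current skew be $S$.

1) A round of a period sweep has width at most $S+\varepsilon$. A phase sweep of length $L$ has widths at most $S+2Lp\varepsilon$. If $L\ge D$, its final skew is at most $S/2+2Lp\varepsilon$.

2) If $L\ge D$, a block $(L,p,\sigma)$ has widths at most $\max\{S,4Lp\varepsilon\}+2Lp\varepsilon$ and final skew at most $2^{-32}S+4Lp\varepsilon$.

3) Let $L$ be arbitrary and let $S\le\sigma\min I$. After a block $(L,p,\sigma)$ with final skew $S'$, the new periods lie in $I$ and have spread at most
$$\frac{S+S'+2\sigma\max I}{64Lp}.\tag{5}$$

*Proof.* The claim on period sweeps follows from $|T_i(k)-\bar T|\le\varepsilon/2$. In a phase sweep, subtract $sp\bar T$ from the registers after $s$ steps. This gives a sweep with admissible lists and error $p\varepsilon/2$, so Lemma 3 proves part 1. Iterating 32 times gives part 2.

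For part 3, let the initial firing times lie in $[a,a+S]$. By Lemma 3, the final ones lie in $[a+M\min I,\ a+S+M\max I]$. Hence $\hat T_i$ is within $S/M\le\sigma T_i/M$ of $I$, so the interval (3) meets $I$. Its point nearest to $T_i$ lies between $T_i$ and a common point of the two intervals, and therefore belongs to $I$. Finally, $|\hat T_i-\hat T_j|\le(S+S')/M$, and each new period is within $\sigma\max I/M$ of its estimate. This gives (5). ∎

Let $S_h$ be the skew at the start of epoch $h$. Let $I_h$ be the interval spanned by the normal periods in the first round of that epoch, and let $\varepsilon_h$ be its length. Widths in epoch $h$ refer to $I_h$.

The sweeps grow without bound because the nodes do not know $D$. The next lemma shows that rule (3) reduces the period spread fast enough to compensate.

**Lemma 6.** Suppose that Assumptions 1 and 2 hold and that
$$\Delta(0)+134D\delta<\frac12.\tag{6}$$
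Then, for every $h$, all normal periods in epoch $h$ lie in $I_h$, we have $I_{h+1}\subseteq I_h$, and all widths are less than $1/2-2\delta$.

*Proof.* Note that $\delta<1/268$. Let $h^*$ be the first index with $L_{h^*}\ge D$, so that $L_{h^*}\le2D-1$. We prove the claims by induction, together with
$$L_h\varepsilon_h\le\frac1{16},\qquad S_h\le\begin{cases}\Delta(0)+(65L_h-64)\delta,&h\le h^*,\\ 1/3,&h>h^*.\end{cases}\tag{7}$$
Since $t_i(1)=(1-\phi_i(0))T_i(1)$, we have $S_0\le\Delta(0)+\delta$. Also $\varepsilon_0\le\delta$, so (7) holds for $h=0$.

Assume (7) for $h$, and $I_h\subseteq I_0$. Then
$$S_h+2L_h\varepsilon_h\le\max\Big\{\Delta(0)+(134D-131)\delta,\ \frac{11}{24}\Big\}<\frac12-2\delta.\tag{8}$$
In particular $S_h\le\frac12\min I_h$. By Lemmas 4 and 5, the periods stay in $I_h$ and $I_{h+1}\subseteq I_h$. We bound the widths in two cases.

*Case I: $h<h^*$.* The epoch has at most $65L_h$ rounds. By part 1 of Lemma 5, its widths and $S_{h+1}$ are at most
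$$S_h+65L_h\delta\le\Delta(0)+(65L_{h+1}-64)\delta<\frac12-2\delta.$$

*Case II: $h\ge h^*$.* By part 2 of Lemma 5, the widths in Step 1 are at most $\max\{S_h+2L_h\varepsilon_h,\ 3/8\}$. By (8), this is less than $1/2-2\delta$. The final skew of the block is at most $2^{-33}+1/4$. Step 2 adds at most $L_h\varepsilon_h\le1/16$, so its widths and $S_{h+1}$ are less than $1/3$.

In both cases the initial and final skews of the block are at most $1/2$. By (5) and Lemma 4,
$$\varepsilon_{h+1}\le\frac{2}{64L_h}=\frac1{16L_{h+1}}.$$
This completes the induction. ∎

We can now state the main result.

**Theorem 1.** Suppose that Assumptions 1 and 2 and condition (6) hold, and that the normal nodes run Algorithm 1. Under every attack, the following are true.

1) Safety holds up to the first alarm, and an alarm occurs only if the attack is not stealthy.

2) If there is no alarm, the normal oscillators achieve resilient synchronization. Both $\Delta(t)$ and the frequency spread are $O(N^5\,2^{-ct/N^5})$, where $c>0$ and the implied constant are absolute.

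*Proof.* Let round $k$ belong to epoch $h$ and have width $W$, and let $\bar T$ be the midpoint of $I_h$. By Lemma 6, $W<1/2-2\delta$. For normal $i$ and $j$,
$$t_j(k)-t_i(k)\le W<\frac{T_i(k)}2,\qquad t_j(k+1)-t_i(k)\ge\bar T-W>\frac12\ge\frac{T_i(k)}2.$$
Since also $t_j(1)>0$, condition (4) holds and Lemma 2 applies. Moreover,
$$0<t_i(k+1)-u_i(k)\le1+W-\frac{1-\delta}2<1-\delta\le T_i(k+1).$$
Every jump therefore lands in $(0,1)$, and each node fires whenever its phase reaches 1. Its firing intervals lie in $[1/2,3/2]$.

*Safety.* The frequencies stay in $\Omega$ by Lemma 6. At time $t$, let node $i$ be in round $k$ and node $j$ in round $k'\ge k$. By (4), $k'\le k+1$. Put
$$\psi_i=\theta_i(t)-k=\frac{t-t_i(k)}{T_i(k)}\in[-1,1/2],$$
and define $\psi_j$ in the same way with $k'$. Then
$$\bar T(\theta_i-\theta_j)=\big[t_j(k')-(k'-k)\bar T-t_i(k)\big]+\psi_i\big(\bar T-T_i(k)\big)-\psi_j\big(\bar T-T_j(k')\big).$$
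Consequently,
$$|\theta_i(t)-\theta_j(t)|\le\frac{W+\varepsilon_h}{\bar T}.\tag{9}$$
The right side is less than $(1+\delta)(1/2-\delta)\le1/2$.

*Synchronization.* Epoch $h$ contains at least $n_h=\lfloor L_h/(3N^5)\rfloor$ sweeps of length $N$ of each kind. Lemmas 4 and 5 give
$$\varepsilon_{h+1}\le2^{-n_h}\varepsilon_h,\qquad S_{h+1}\le2^{-n_h}S_h+65L_h\varepsilon_h,\qquad W\le S_h+65L_h\varepsilon_h.$$
Hence, for $h\ge2$,
$$W+\varepsilon_h=O(L_h2^{-n_{h-2}})=O\big(N^5\,2^{-L_h/(24N^5)}\big).$$
A time $t$ in round $k$ of epoch $h$ satisfies $t\le2k\le260L_h$. The bound on $\Delta(t)$ now follows from (9). The frequency spread obeys the same bound, since it is at most $(1+\delta)^2\varepsilon_h$. ∎

**Remark 1.** Condition (1) implies (6), because $4NR\,\alpha^{-2NR}\ge4NR\cdot4^{NR}>134N$. For $N=R=10$ and $\Delta(0)=0$, Theorem 1 allows every $\delta<1/2412$. We have not optimized the constant 134.

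**Remark 2.** On a complete graph with $N\ge3f+1$, either $A$ or $\mathcal R\setminus A$ has at least $f+1$ nodes, so $D=1$. Condition (6) is then independent of $N$. The robustness assumption of [1] requires $N\ge4f+1$ on complete graphs.

## V. Synchronization from Arbitrary Phases and Frequencies

Suppose now that the nodes know an integer $L\ge D$ and a number $\lambda\ge1+\delta$. Any upper bound on $N$ can serve as $L$. We also let a node pass through phase 1 without firing, so that a round may last many cycles.

If a node waits a large number of cycles before firing, its firing time mainly reflects its period. The first stage uses this to agree on the logarithm of the period. The second stage shortens the rounds again.

Let $\gamma=1/(360L)$, and let $B$ be the least positive integer with $2^{-B}\ln\lambda\le\gamma$. Put $K=2BL$ and $\eta=\gamma/(8BL)$. For $1\le k\le K$, define
$$w_k=2^{-\lfloor (k-1)/(2L)\rfloor}\ln\lambda+14L\eta,\qquad P_1=\frac{4\lambda}{\eta},\qquad P_{k+1}=e^{2w_k}P_k.$$
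Let $E$ be the least integer with $2^E\ge2P_{K+1}$.

> **Algorithm 2.** Let $o_i=u_i(0)$ be the first time the phase reaches 1. Do not fire at $o_i$.
>
> 1. Run $B$ consecutive sweeps of length $L$, one round per step. The first input is $\ln T_i$, and each output is the next input. In round $k$, announce $x_i$ by firing at $o_i+P_ke^{x_i}$, and end the round at $o_i+P_ke^{x_i+w_k}$. Enter an arrival at time $t$ in the list as $\ln((t-o_i)/P_k)$.
> 2. Let $x_i'$ be the last output. Replace $\ln T_i$ by the nearest point of $[x_i'-\gamma,x_i'+\gamma]$. With this new period, set $t_i(K+1)=o_i+2^ET_i$.
> 3. For $h=0,1,\dots$, run the block $(L,p_h,\sigma_h)$, where $p_h=\max\{1,2^{E-h}\}$ and $\sigma_h=2^{E-h}/8$.
>
> Raise alarms as in Algorithm 1.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and that the normal nodes run Algorithm 2 with $L\ge D$ and $\lambda\ge1+\delta$. For arbitrary initial phases and arbitrary $\delta\ge0$, the following are true.

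1) The normal frequencies stay in $\Omega$ up to the first alarm, and an alarm occurs only if the attack is not stealthy.

2) If there is no alarm, there is a time $t^*=O(L^3\lambda^{10L})$ after which every normal node fires once per cycle and $\Delta(t)\le1/6$. For $t>t^*$, both $\Delta(t)$ and $\max_{i,j\in\mathcal R}\omega_i(t)/\omega_j(t)-1$ are $O(2^{-(t-t^*)/(64L)})$.

The implied constants are absolute.

*Proof.* We analyze the nominal recursion and verify (4). The proof of Lemma 2 applies unchanged.

*Steps 1 and 2.* Let $J=[-\ln(1+\delta),0]$. Since $o_i\in(0,1]$, for $x\ge-\ln\lambda-\gamma$ and $P\ge P_1$ we have $|o_j-o_i|/(Pe^x)\le\eta/2$. Therefore
$$\Big|\ln\frac{o_j+Pe^x-o_i}{P}-x\Big|\le\eta.\tag{10}$$
Perturbing list entries by at most $\eta$ moves each order statistic by at most $\eta$. By induction and Lemma 3, the sweeps have error $\eta$, and all registers stay within $K\eta=\gamma/4$ of $J$.

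Number the sweeps $b=0,\dots,B-1$. By Lemma 3, the inputs of sweep $b$ have spread at most $2^{-b}\ln\lambda+8L\eta$. If round $k$ belongs to that sweep, all registers and outputs of the sweep thus lie in an interval of length $w_k-2L\eta$.

Read times on the scale $\ln((t-o_i)/P_k)$, on which round $k$ of node $i$ ends at $x_i+w_k$. By (10), the $k$th pulse of a normal node $j$ occurs no later than
$$x_i+w_k-2L\eta+\eta<x_i+w_k.$$
Its next pulse occurs no earlier than
$$2w_k+x_i-(w_k-2L\eta)-\eta>x_i+w_k.$$
This also holds for $k=K$, because the new period satisfies $2^ET_j\ge2P_{K+1}e^{x_j'-\gamma}>P_{K+1}e^{x_j'}$. Finally, $t_j(1)>P_1/\lambda>1\ge o_i$. Hence all inequalities in (4) involving $u_i(0),\dots,u_i(K)$ hold.

The last outputs have spread at most $\gamma+8L\eta\le2\gamma$, and each interval $[x_i'-\gamma,x_i'+\gamma]$ meets $J$. After Step 2, the logarithms of the periods therefore lie in $J$ and have spread at most $4\gamma$. Let $\tau\ge1/\lambda$ be the smallest new period. The new periods have spread at most
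$$(e^{4\gamma}-1)\tau\le5\gamma\tau=\frac{\tau}{72L}.$$

*Step 3.* Let $S_h$ and $\varepsilon_h$ be the skew and the period spread at the start of block $h$. We claim that the intervals spanned by the periods are nested, and that
$$S_h\le\sigma_h\tau,\qquad Lp_h\varepsilon_h\le\sigma_h\tau/9.\tag{11}$$
For $h=0$, the second inequality was just shown. The first follows from $S_0\le1+2^E\tau/72$ and $2^E\tau\ge9$.

Assume the claim up to $h$. The periods lie in $[\tau,73\tau/72]$, so Lemma 5 gives nestedness and
$$S_{h+1}\le\Big(2^{-32}+\frac49\Big)\sigma_h\tau\le\sigma_{h+1}\tau,$$
$$Lp_{h+1}\varepsilon_{h+1}\le\frac1{64}\Big(1+\frac12+\frac{73}{36}\Big)\sigma_h\tau\le\frac{\sigma_{h+1}\tau}9.$$
This proves the claim. The widths in block $h$ are at most $11\sigma_h\tau/9<p_h\tau/6$. Thus
$$t_j(k)-t_i(k)<\frac{p_h\tau}6<\frac{p_hT_i(k)}2<\frac{5p_h\tau}6<t_j(k+1)-t_i(k).$$
This completes the proof of (4), and part 1 follows.

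*Convergence.* Let $t^*$ be the time at which the last normal node ends the first round of block $E$. From that round on, the spacing is 1 and
$$0<t_i(k+1)-u_i(k)<\Big(\frac{73}{72}+\frac16-\frac12\Big)\tau<\tau.$$
Every node therefore fires once per cycle after $t^*$, and the derivation of (9) applies. In block $h\ge E$ it bounds the phase differences by $4\sigma_h/3=2^{E-h}/6$. The relative frequency spread is at most $\varepsilon_h/\tau\le\sigma_h/9$. By Lemma 3, block $h$ advances the latest firing time by at most $64Lp_h$. This gives the stated rate, and also $t^*=O(L2^E)$.

It remains to bound $2^E$. We have
$$2^E<4P_{K+1},\qquad \ln(P_{K+1}/P_1)\le8L\ln\lambda+7L\gamma,\qquad P_1=O(\lambda BL^2).$$
If $B>1$, then $B\le2^{B-1}<360L\ln\lambda\le360\lambda^L$. Hence $t^*=O(L^3\lambda^{9L+1})=O(L^3\lambda^{10L})$. ∎

## VI. A Worst-Case Example

We now bound the frequency spread that a protocol can tolerate without stretching its rounds. A *round-based protocol* is a deterministic program, common to all normal nodes, with the following properties.

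- A node's inputs are its in-degree, its initial phase, and the arrival times of pulses on its local clock $\omega_i(0)t$. The program may depend on $\mathcal G$, $f$ and $\delta$, but a node is not told its identity.
- The node divides time into consecutive rounds $1,2,\dots$ and emits exactly one pulse in each.
- Its current round, and whether it fires at a given instant, depend only on arrivals at earlier instants.

To allow instantaneous relays, a point in time may be split into finitely many ordered instants. Clock scaling preserves their order.

An execution is *aligned* if the $k$th pulse of each normal node arrives in round $k$ of each of its normal out-neighbors. Both of our algorithms are aligned under stealthy attacks, by (4). If rounds end when the phase first reaches $1/2$ after firing, as in [1], then alignment follows from the safety condition $\Delta(t)<1/2$.

The proof below is a clock-scaling argument in the tradition of [13], [14]. The additional point is that a single false pulse can hide the first difference between a slow and a fast part of the network.

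**Theorem 3.** Let $f=1$, $n\ge3$ and $\delta>0$. There are a 3-robust digraph with $N=6(n+3)$ nodes, a set of misbehaving nodes satisfying Assumption 1, and an initial state with $\Delta(0)=0$ and frequencies in $\{1,1+\delta\}$, with the following property. Suppose that, under every stealthy attack, a round-based protocol is aligned and the firing intervals of normal nodes lie in $[g_{\min},g_{\max}]$, where $g_{\min}>0$. Then
$$\frac{g_{\max}}{g_{\min}}\ge\delta\,\max\{n-2,\ (1+\delta)^{n-3}\}.\tag{12}$$

*Proof.* *The graph.* Put $m=n+2$. Layer $\ell\in\{0,\dots,m\}$ consists of three normal nodes, with the following normal in-neighbors.

| Node | Normal in-neighbors |
|---|---|
| $a_\ell$ | $a'_\ell,\ a_{\ell-1},\ a_{q(\ell)}$ |
| $a'_\ell$ | $a_\ell,\ a_{\ell-1},\ a_{q(\ell)}$ |
| $b_\ell$ | $a_\ell,\ b_{\ell-1},\ b_{q(\ell)}$ |

Here $a_{-1}=b_{-1}=a'_m$, $q(\ell)=m$ for $\ell<m$, and $q(m)=n$. Each normal node also has its own misbehaving in-neighbor, and so has in-degree 4. Each misbehaving node has all other nodes as in-neighbors.

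Call a set of normal nodes *closed* if each member has at most one normal in-neighbor outside the set. A closed set that avoids $a_m$ and $a_m'$ must avoid $a_0$ and $a_0'$, then all $a_\ell$ and $a_\ell'$ in turn, and then all $b_\ell$ in turn. It is therefore empty. Of two disjoint nonempty closed sets, one would thus contain $a_m$ and the other $a_m'$. Both would then contain $a_{m-1}$, which is impossible.

Suppose now that two disjoint nonempty sets violate 3-robustness. If both consist of normal nodes, both are closed, which we have excluded. If one contains a misbehaving node, the other has at most two members. Each of these has at least three in-neighbors outside its set, again a contradiction. So the graph is 3-robust.

*The attack.* Put $\rho=1+\delta$. All phases start at 0. The nodes $a_\ell$ and $a'_\ell$ have initial frequency 1, and the nodes $b_\ell$ have initial frequency $\rho$.

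Let $s_v(k)$ be the local time of the $k$th pulse of node $v$. A pulse sent at local time $s$ arrives at local time $\rho s$ on edges from a slow node to a fast node. It arrives at local time $s$ on all other edges between normal nodes.

Let $\kappa_\ell=\min\{\ell,n\}$. For $1\le k\le\kappa_\ell$, schedule one false pulse for each node of layer $\ell$, at the following local time of the receiver.

| Receiver | $k<\ell$ | $k=\ell$ |
|---|---|---|
| $a_\ell,\ a'_\ell$ | $\rho\,s_{a_\ell}(k)$ | $s_{b_{\ell-1}}(k)$ |
| $b_\ell$ | $s_{a_\ell}(k)$ | $s_{a_{\ell-1}}(k)$ |

The pulse is sent only if its receiver is then in round $k$. The attack is therefore stealthy, and the execution is aligned.

This definition is not circular. Start with no false pulses, and insert the finitely many required ones in order of local time. An insertion changes no normal action at an earlier or equal local instant. The result is a fixed schedule, which the attacker can compute in advance.

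*Indistinguishability.* We claim that, until a node of layer $\ell\ge1$ emits its pulse number $\kappa_\ell$, the three nodes of that layer receive equally many pulses at each local instant.

Suppose otherwise. Let $s^*$ be the first local instant at which the counts differ in some layer $\ell$ where no node has emitted pulse $\kappa_\ell$ at or before $s^*$. By determinism, up to and including $s^*$, the three nodes of every layer $\ell'$ emit their pulses of index at most $\kappa_{\ell'}$ at the same local instants.

At $s^*$, the nodes of layer $\ell$ are in a common round $k\le\kappa_\ell$. Every pulse they receive at that instant has index $k$. The contributions of layer $q(\ell)$ agree, because $k\le n=\kappa_{q(\ell)}$. Two cases remain.

*Case I: $k<\ell$.* The contributions of layer $\ell-1$ agree, because $k\le\kappa_{\ell-1}$. At each of the three nodes, the in-neighbor within the layer and the misbehaving in-neighbor together supply the times $s_{a_\ell}(k)$ and $\rho s_{a_\ell}(k)$.

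*Case II: $k=\ell$.* No node of the layer has yet emitted pulse $k$, so nothing arrives from within the layer. At each of the three nodes, the in-neighbor in layer $\ell-1$ and the misbehaving in-neighbor together supply the times $s_{a_{\ell-1}}(k)$ and $s_{b_{\ell-1}}(k)$.

In both cases the counts at $s^*$ agree, which proves the claim.

*The bound.* By the claim, $a_n$ and $b_n$ emit their first $n$ pulses at common local times $s(1),\dots,s(n)$. The $k$th pulse of $a_n$ reaches $b_n$ at local time $\rho s(k)$, and must do so in round $k$. Hence
$$s(k+1)\ge\rho\,s(k),\qquad k<n.$$
The local clock of $a_n$ shows real time, so
$$g_{\max}\ge s(n)-s(n-1)\ge\delta\,s(n-1).$$
Finally, $s(n-1)\ge(n-2)g_{\min}$ and $s(n-1)\ge\rho^{n-3}s(2)\ge\rho^{n-3}g_{\min}$. This proves (12). ∎

**Remark 3.** For firing intervals in $[1/2,3/2]$, inequality (12) gives $\delta\le18/(N-30)$. When $\Delta(0)=0$, Algorithm 1 has such intervals for every $\delta<1/(268N)$. The worst-case tolerable spread in this class is therefore $\Theta(1/N)$. For fixed $\delta$, inequality (12) also shows that the exponential stretching of rounds in Algorithm 2 is unavoidable for aligned round-based protocols. The theorem does not cover protocols that use randomization, sender identities, or absolute frequencies.

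## VII. Conclusion

In the delay-free model of [1], one anonymous pulse per cycle lets the normal oscillators either detect an attack or synchronize safely whenever they form an $(f+1)$-robust graph and $\Delta(0)+134D\delta<1/2$. The resulting order $1/N$ is optimal for aligned round-based protocols with firing intervals of bounded ratio. With known bounds on $D$ and $\delta$, arbitrary initial phases and frequencies can be handled, at the cost of a transient without phase safety. The analysis assumes exact timing and initialized round counters, and the period sweeps depend on exact timing in an essential way. Delays and measurement noise are not treated here.

## References

[1] J. Yan and H. Ishii, "Secure synchronization of heterogeneous pulse-coupled oscillators," arXiv:2403.12218, 2024.

[2] Z. Wang and Y. Wang, "Pulse-coupled oscillators resilient to stealthy attacks," *IEEE Trans. Signal Process.*, 2018.

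[3] Z. Wang and Y. Wang, "Global synchronization of pulse-coupled oscillator networks under Byzantine attacks," arXiv:2005.04216, 2020.

[4] Y. Iori and H. Ishii, "A resilient synchronization protocol for pulse-coupled oscillators over robust networks," in *Proc. American Control Conference*, 2020.

[5] S. Yu, J. Zhu, J. Yang, and W. Lu, "A new fault-tolerant synchronization scheme with anonymous pulses," arXiv:2203.04079, 2022.

[6] J. L. Welch and N. Lynch, "A new fault-tolerant algorithm for clock synchronization," *Information and Computation*, 1988.

[7] P. Khanchandani and C. Lenzen, "Self-stabilizing Byzantine clock synchronization with optimal precision," arXiv:1609.09281, 2016.

[8] D. Dolev, N. Lynch, S. Pinter, E. Stark, and W. Weihl, "Reaching approximate agreement in the presence of faults," *J. ACM*, 1986.

[9] H. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, 2013.

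[10] N. Vaidya, L. Tseng, and G. Liang, "Iterative approximate Byzantine consensus in arbitrary directed graphs," arXiv:1201.4183, 2012.

[11] B. Charron-Bost, M. Függer, and T. Nowak, "Amortized averaging algorithms for approximate consensus," arXiv:1512.04222, 2015.

[12] A. Rényi, "On projections of probability distributions," *Acta Math. Acad. Sci. Hungar.*, 1952.

[13] D. Dolev, J. Halpern, and H. R. Strong, "On the possibility and impossibility of achieving clock synchronization," *J. Comput. Syst. Sci.*, 1986.

[14] M. Fischer, N. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distributed Computing*, 1986.
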